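# LARGE UPDATES WITH THE SCALED GAUSS–NEWTON DIRECTION FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, Peng, Roos, and Terlaky showed that path following with their scaled Gauss–Newton (SGN) direction, from a strictly feasible and nearly central start, takes $O(\sqrt n\,\ell)$ iterations when the barrier parameter is multiplied by $1-\theta$ with $\theta$ of order $1/\sqrt n$. Here $\ell=\log(3n\mu^0/\epsilon)$. They left larger updates open. We prove that the unmodified direction has polynomial complexity for every fixed $\theta\in(0,1)$ under each of two step rules. The bound is $O(n^{3/2}\ell)$ with a single step length, if the centering threshold and the neighborhood have size $\Theta(n^{-1/2})$. It is $O(n^2\log n\cdot\ell)$ with no neighborhood, if primal and dual step lengths are separate and the dual steps are initially postponed. We then allow a second right-hand side in the least squares problem and confine the search to a wide neighborhood. This gives $O(\sqrt n\,\ell)$ iterations for all $1/(10\sqrt n)\le\theta\le1-e^{-\ell}$, with a constant independent of $\theta$.

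**Key words.** semidefinite optimization, Gauss–Newton direction, large update methods, iteration complexity

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction.

Path following methods for semidefinite optimization (SDO) alternate between multiplying the barrier parameter $\mu$ by $1-\theta$ and returning to the central path. Small updates, with $\theta$ of order $1/\sqrt n$, are the easiest to analyze. Implementations favor large updates, where $\theta$ does not shrink with $n$.

Kruk et al. [6] proposed to obtain the search direction from the linearized centering equations by least squares. De Klerk, Peng, Roos, and Terlaky [3] measured the residual in a local norm, which gives the SGN direction. Their main result [3, Theorem 4.2] is the bound $\lceil100\sqrt n\log(2.5n\mu^0/\epsilon)\rceil$ for $\theta=1/(10\sqrt n)$, and they pose the complexity of larger updates as an open problem. We know of no published polynomial bound for this direction with large updates.

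The usual argument shows that every inner iteration lowers the barrier function by a constant. For the SGN direction this is false: the best decrease can be exponentially small in $n$ (Example 3.1). We give three ways around this obstacle, summarized in Table 1. The first two leave the direction unchanged. The third extends the order of the bound in [3] to large updates, at the cost of one more right-hand side per iteration.

TABLE 1. *Iteration bounds for fixed $\theta$, where $\tau$ is the centering threshold.*

| Theorem | Direction | Step rule | $\tau$ | Bound |
|---|---|---|---|---|
| 4.1 | SGN | one step length, narrow neighborhood | $\Theta(n^{-1/2})$ | $O(n^{3/2}\ell)$ |
| 4.2 | SGN | separate step lengths, dual steps postponed, no neighborhood | $1/2$ | $O(n^2\log n\cdot\ell)$ |
| 5.1 | SGN and a corrector | plane search, wide neighborhood | $1/2$ | $O(\sqrt n\,\ell)$ |

The closest earlier results concern other directions. With the Nesterov–Todd (NT) direction and the logarithmic barrier, large updates need $O(n\ell)$ iterations [5]. Self-regular barriers reduce this to $O(\sqrt n\log n\cdot\ell)$ [10]. For the H..K..M directions, from which the SGN direction is assembled [3, section 5], Monteiro and Zhang [8] give the long step bound $O(n^{3/2}\ell)$.

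Ai and Zhang [1] reached $O(\sqrt n\,\ell)$ in a wide neighborhood for linear complementarity problems by using two right-hand sides with separate step lengths. Li and Terlaky [7] extended this to SDO with the NT scaling; for other scalings their bound has an extra scaling-dependent factor. Section 5 borrows the idea of a second right-hand side from these papers. Their directions satisfy a symmetrized linear equation exactly, whereas a least squares direction leaves a first order error, and our corrector is chosen to cope with that error. Compared with [10], Theorem 5.1 has no factor $\log n$ and is uniform in $\theta$, but it uses a neighborhood.

**Preliminaries.** Let $n\ge2$ and consider

$$\text{(P)}\ \ \inf\{\operatorname{Tr}CX:\operatorname{Tr}A_iX=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \text{(D)}\ \ \sup\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

The symmetric $n\times n$ matrices $A_i$ are linearly independent, and a strictly feasible pair exists. The $\mu$-center is the unique feasible pair with $XS=\mu I$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the Frobenius or Euclidean norm. Let $\mathcal L$ be the space of symmetric matrices orthogonal to all $A_i$. Differences of primal feasible matrices lie in $\mathcal L$, and differences of dual feasible matrices lie in $\mathcal L^\perp$.

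For a strictly feasible pair let $D\succ0$ satisfy $DSD=X$, and put

$$U=\mu^{-1/2}D^{-1/2}XD^{-1/2}=\mu^{-1/2}D^{1/2}SD^{1/2},\qquad G=U^{-1}-U.$$

Let $u$ be the vector of eigenvalues of $U$, so that the $u_i^2$ are the eigenvalues of $XS/\mu$. The proximity measure and the barrier function are

$$\delta=\tfrac12\|G\|,\qquad \Phi=\Phi(X,S,\mu)=\sum_i\big(u_i^2-1-\log u_i^2\big).$$

The inequality $\log x\le x-1$ gives

$$\|U-I\|^2\le\Phi\le\|G\|^2.\tag{1}$$

We study the scheme of [3], with the step rule left open.

GENERIC PATH FOLLOWING ALGORITHM.

> **Input:** a strictly feasible pair $(X,S)$ and $\mu=\mu^0>0$ with $\delta\le\tau$.
> **Parameters:** $0<\tau\le\frac12$, $\ 0<\theta<1$, $\ 0<\epsilon\le n\mu^0$.
> **while** $\operatorname{Tr}(XS)>\epsilon$ **do**
> &emsp; **if** $\delta\le\tau$ **then** $\mu:=(1-\theta)\mu$ (*outer iteration*)
> &emsp; **else** update $(X,S)$ by the step rule (*inner iteration*)

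Put $\rho=1/(1-\theta)$ and $\ell=\log(3n\mu^0/\epsilon)>1$. If $\delta\le\frac12$, then all $u_i\in[0.61,1.62]$ and $\operatorname{Tr}(XS)\le3n\mu$. Hence the number of outer iterations is at most

$$1+\ell/\log\rho\le2\ell/\theta.\tag{2}$$

An update multiplies $U$ by $\sqrt\rho$, and so replaces $G$ by $\rho^{-1/2}G-(\rho^{1/2}-\rho^{-1/2})U$. The barrier value $\Phi_0$ just after an update therefore satisfies

$$\sqrt{\Phi_0}\le1+4\sqrt n(\sqrt\rho-1).\tag{3}$$

Constants in $O(\cdot)$ are absolute unless $\theta$ is said to be fixed.

## 2. The search direction.

Write a displacement as $\Delta X=\sqrt\mu\,D^{1/2}D_XD^{1/2}$, $\Delta S=\sqrt\mu\,D^{-1/2}D_SD^{-1/2}$. It preserves the linear constraints exactly when $D_X\in\tilde{\mathcal L}:=D^{-1/2}\mathcal LD^{-1/2}$ and $D_S\in\tilde{\mathcal L}^\perp$. For a symmetric $B$ that commutes with $U$, consider

$$(\mathrm{LQ}_B)\qquad\min\Big\{\big\|U^{1/2}D_SU^{-1/2}+U^{-1/2}D_XU^{1/2}-B\big\|^2:\ D_X\in\tilde{\mathcal L},\ D_S\in\tilde{\mathcal L}^\perp\Big\}.$$

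The SGN direction is the solution for $B=G$. Define

$$\mathcal KH=\tfrac12\big(UHU^{-1}+U^{-1}HU\big),\qquad\kappa=\frac12\Big(\frac{u_{\max}}{u_{\min}}+\frac{u_{\min}}{u_{\max}}\Big).$$

The next lemma is an operator form of the splitting in [3, section 5].

LEMMA 2.1. *Problem $(\mathrm{LQ}_B)$ has a unique solution, which is linear in $B$. Its parts $D_X$ and $D_S$ maximize $2\langle B,H\rangle-\langle H,\mathcal KH\rangle$ over $\tilde{\mathcal L}$ and $\tilde{\mathcal L}^\perp$, respectively. Moreover $D_X+D_S=\mathcal MB$, where $\mathcal M$ is a self-adjoint operator, independent of $B$, with spectrum in $[1/\kappa,1]$.*

*Proof.* We have $\|U^{\pm1/2}HU^{\mp1/2}\|^2=\langle H,\mathcal KH\rangle$ for symmetric $H$. The inner product of the first two terms in $(\mathrm{LQ}_B)$ is $\operatorname{Tr}(D_SD_X)=0$. As $B$ commutes with $U$, the objective equals

$$\|B\|^2+\sum_{H\in\{D_X,D_S\}}\big(\langle H,\mathcal KH\rangle-2\langle B,H\rangle\big).$$

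In an eigenbasis of $U$, the operator $\mathcal K$ multiplies the $(i,j)$ entry by $\frac12(u_i/u_j+u_j/u_i)\in[1,\kappa]$. Its compressions to $\tilde{\mathcal L}$ and $\tilde{\mathcal L}^\perp$ thus have spectra in $[1,\kappa]$. Take for $\mathcal M$ the direct sum of their inverses. □

In particular,

$$\|\mathcal MB\|^2\le\langle B,\mathcal MB\rangle,\qquad\frac{\|B\|^2}{\kappa}\le\langle B,\mathcal MB\rangle\le\|B\|^2,\qquad\|\mathcal MB-B\|\le\Big(1-\frac1\kappa\Big)\|B\|.\tag{4}$$

For the SGN direction put $N_P^2=\langle G,D_X\rangle=\langle D_X,\mathcal KD_X\rangle\ge\|D_X\|^2$, and define $N_D$ likewise from $D_S$. In the original variables, Lemma 2.1 gives

$$N_P^2=\max_{0\ne H\in\mathcal L}\frac{\big[\operatorname{Tr}\big((X^{-1}-S/\mu)H\big)\big]^2}{\operatorname{Tr}(HX^{-1}HS)/\mu},\tag{5}$$

where an empty maximum is zero. The formula for $N_D^2$ has $X$ and $S$ interchanged and $\mathcal L^\perp$ in place of $\mathcal L$.

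## 3. Estimating the effect of a step.

In this section $D_X\in\tilde{\mathcal L}$ and $D_S\in\tilde{\mathcal L}^\perp$ are arbitrary. Put $Z=D_X+D_S$ and

$$h^2=\|U^{-1/2}D_XU^{-1/2}\|^2+\|U^{-1/2}D_SU^{-1/2}\|^2.$$

By orthogonality, $\|D_X\|^2+\|D_S\|^2=\|D_X-D_S\|^2=\|Z\|^2$, so $h\le\|Z\|/u_{\min}$. Let $\psi(x)=x-\log(1+x)$, and note that $\psi(-h)\le h^2/(2-2h)$ for $0\le h<1$. We use the following known estimate.

LEMMA 3.1 (see [3, Theorem 4.1]). *If $h<1$, the full step along $(D_X,D_S)$ is strictly feasible and lowers $\Phi$ by at least $\langle G,Z\rangle-\psi(-h)$.*

Suppose that $N^2:=\langle G,Z\rangle\ge\|Z\|^2>0$. As in [3, Lemma 4.2], applying Lemma 3.1 with the step length $1/h-1/(N^2+h)$ gives a decrease of at least

$$\psi(N^2/h)\ge\psi(Nu_{\min})\ge0.3\min\{1,N^2u_{\min}^2\}.\tag{6}$$

We call this the *standard step*. It is available for the SGN direction, and also for its parts $(D_X,0)$ and $(0,D_S)$ with $N=N_P$ and $N=N_D$.

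We also need to locate the new eigenvalues. Let $\lambda(\cdot)$ denote the vector of eigenvalues in decreasing order.

LEMMA 3.2. *If $\|Z\|<u_{\min}$, the vector $u^+$ after the full step, in decreasing order, satisfies*

$$\big\|u^+-\lambda(U+\tfrac12Z)\big\|\le\frac{\|Z\|^2}{4u_{\min}-2\|Z\|}.$$

*Proof.* Put $W=U+\frac12Z$, $Q=\frac12(D_X-D_S)$, and $Y=W^{-1/2}QW^{-1/2}$. The matrices $W+Q=U+D_X$ and $W-Q=U+D_S$ are positive definite. They equal $F_\pm F_\pm^T$ with $F_\pm=W^{1/2}(I\pm Y)^{1/2}$. Hence the $u_j^+$ are the singular values $s_j(F_+^TF_-)$.

The Bhatia–Kittaneh inequality [2] states that $2s_j(F_+^TF_-)\le s_j(F_+F_+^T+F_-F_-^T)$ for all $j$. Thus $u_j^+\le\lambda_j(W)$. On the other hand,

$$\sum_ju_j^+\ge\operatorname{Tr}(F_+^TF_-)=\operatorname{Tr}\big(W(I-Y^2)^{1/2}\big)\ge\operatorname{Tr}\big(W(I-Y^2)\big)=\operatorname{Tr}W-\operatorname{Tr}(QW^{-1}Q).$$

So the nonnegative numbers $\lambda_j(W)-u_j^+$ sum to at most $\|Q\|^2/\lambda_{\min}(W)$. Finally, $\|Q\|=\frac12\|Z\|$ and $\lambda_{\min}(W)\ge u_{\min}-\frac12\|Z\|$. □

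The following example shows why the SGN direction needs a safeguard. It is not used in the proofs.

EXAMPLE 3.1. Let $n\ge3$, $\mu=1$, and $X=S=U=\operatorname{diag}(\sigma^2,\sigma^2,1,\dots,1)$ with $\sigma$ small. Consider the orthonormal matrices

$$H_0=\frac{e_1e_1^T+e_2e_2^T}{\sqrt2},\qquad H_1=\frac{e_1e_1^T-e_2e_2^T}{\sqrt2},\qquad H_2=\frac{e_1e_3^T+e_3e_1^T}{\sqrt2}.$$

Choose the data so that $(X,S)$ is feasible and $\mathcal L$ is spanned by $H_1+\sigma H_0$ and $H_0-\sigma H_1+H_2$. Here $G=gH_0$, and both $g$ and $\kappa$ are of order $\sigma^{-2}$. The operator $\mathcal K$ fixes $H_0,H_1$ and multiplies $H_2$ by $\kappa$. Lemma 2.1 gives

$$D_X=\frac{g\sigma(H_1+\sigma H_0)}{1+\sigma^2}+\frac{g(H_0-\sigma H_1+H_2)}{1+\sigma^2+\kappa},\qquad D_S=\frac{g\big(H_0-\sigma H_1-(1+\sigma^2)H_2\big)}{1+\sigma^2+(1+\sigma^2)^2\kappa}.$$

Thus $\langle G,Z\rangle=O(\sigma^{-2})$ and $h=\Omega(\sigma^{-3})$, so $r:=\langle G,Z\rangle/h=O(\sigma)$. Along the search line, $\Phi$ is self-concordant with Newton decrement $r$. No step length can therefore lower it by more than $\psi(-r)=O(\sigma^2)$ [9, section 4.1]. Yet $\Phi\le8\log(1/\sigma)$. Taking $\sigma=e^{-cn}$ gives $\Phi\le8cn$, which is the order produced by a large update, and a best decrease of $O(e^{-2cn})$.

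## 4. Complexity analysis for the unmodified direction.

**A single step length.** Put

$$\omega=\sqrt n(\rho-1),\qquad\beta=\frac1{4(1+\omega)},\qquad\tau=\frac\beta2,\qquad\bar\alpha=\min\Big\{\frac14,\frac{\beta}{2\|G\|^2}\Big\}.$$

For the current $\mu$, let $\mathcal T$ be the set of strictly feasible pairs with $\|U-tI\|\le\beta t$ for some $t\in[1,\sqrt\rho]$. By (1), the pair just after an update lies in $\mathcal T$, with $t=\sqrt\rho$.

STEP RULE A. *Move along the SGN direction to any pair in $\mathcal T$ whose barrier value is at most that obtained with the step length $\bar\alpha$.*

LEMMA 4.1. *Let $(X,S)\in\mathcal T$, with parameter $t$, and let $G\neq0$. Then $t\|G\|\le1+\omega$. The step length $\bar\alpha$ leads to a pair in $\mathcal T$ and lowers $\Phi$ by at least $\frac18\min\{\Phi,2\beta\}$.*

*Proof.* Since $\beta\le\frac14$, we have $u_i\ge\frac34t$. The identity

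$$(u_i^{-1}-u_i)-(t^{-1}-t)=-(u_i-t)\Big(1+\frac1{u_it}\Big)\tag{7}$$

and $t^2\le\rho\le1+\omega$ give

$$t\|G\|\le\sqrt n(t^2-1)+\beta t^2+\tfrac43\beta\le1+\omega.$$

Since $(u_{\max}-u_{\min})^2\le2\beta^2t^2$, we also have

$$1-\frac1\kappa=\frac{(u_{\max}-u_{\min})^2}{u_{\max}^2+u_{\min}^2}\le\frac{16}9\beta^2\le\frac19.$$

The step has $Z=\bar\alpha\mathcal MG$, so $\|Z\|^2\le\bar\alpha^2\|G\|^2\le\bar\alpha\beta/2\le1/32$. Put $t^+=t+\frac12\bar\alpha(t^{-1}-t)\in[1,t]$. By (7), the matrix $U+\frac12\bar\alpha G-t^+I$ has eigenvalues

$$(u_i-t)\Big(1-\frac{\bar\alpha}2-\frac{\bar\alpha}{2u_it}\Big),$$

where the second factor lies in $[0,1-\bar\alpha/2]$. Its norm is thus at most $\beta t(1-\bar\alpha/2)=\beta t^+-\bar\alpha\beta/(2t)$. The least squares error, by (4), and the error in Lemma 3.2 satisfy

$$\tfrac12\|Z-\bar\alpha G\|\le\tfrac89\bar\alpha\beta^2\|G\|\le\frac49\cdot\frac{\bar\alpha\beta}{2t},\qquad\frac{\|Z\|^2}{4u_{\min}-2\|Z\|}\le\frac12\cdot\frac{\bar\alpha\beta}{2t}.$$

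Adding the three bounds gives $\|U^+-t^+I\|\le\beta t^+$, so the new pair lies in $\mathcal T$.

Next, $h\le\frac43\|Z\|\le\frac14$. Hence $\psi(-h)\le\frac23h^2\le\frac8{27}\bar\alpha\|G\|^2$, while $\langle G,Z\rangle\ge\frac89\bar\alpha\|G\|^2$. By Lemma 3.1 the decrease is at least $\frac12\bar\alpha\|G\|^2$. By (1), this is at least $\frac18\min\{\Phi,2\beta\}$. □

THEOREM 4.1. *Let $0<\theta<1$ and $\tau=1/(8+8\omega)$. With step rule A, the algorithm stops after*

$$O\Big(\frac{(1+\theta\sqrt n)^3}{\theta(1-\theta)^2}\,\ell\Big)$$

*iterations. For fixed $\theta$ this is $O(n^{3/2}\ell)$.*

*Proof.* Lemma 4.1 with $t=\sqrt\rho$ gives $\Phi_0\le(1+\omega)^2/\rho$. At most $4\Phi_0/\beta\le16(1+\omega)^3/\rho$ inner iterations therefore start with $\Phi>2\beta$. Each later one multiplies $\Phi$ by at most $\frac78$.

In $\mathcal T$ we have $\|G\|\le\frac73\|U-I\|\le\frac73\sqrt\Phi$, so $\Phi\le\beta^2/6$ implies $\delta\le\tau$. This is reached after at most $1+8\log(12/\beta)$ further iterations. Since $\rho\le1+\omega\le\rho(1+\theta\sqrt n)$, there are $O(\rho^2(1+\theta\sqrt n)^3)$ inner iterations per update. Multiply by (2). □

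REMARK 4.1. A start with $\delta\le\frac12$ suffices, at the price of $O(\log(1/\tau))$ preliminary standard steps. Indeed, $\Phi\le1$ keeps all $u_i^2$ in $[\frac17,4]$. Then $\delta^2=O(\Phi)$, and by (1), (4), and (6) each standard step removes a fixed fraction of $\Phi$.

**Separate step lengths.** We now take $\tau=\frac12$ and drop the neighborhood. Let $(X_*,S_*)$ be the $\mu$-center. From $\operatorname{Tr}((X-X_*)(S-S_*))=0$ we get

$$\Phi=\Phi_P+\Phi_D,\qquad\Phi_P=\Phi(X,S_*,\mu),\qquad\Phi_D=\Phi(X_*,S,\mu).$$

The primal and dual line searches are therefore independent. Put

$$\Gamma=n(\sqrt\rho-1)^2,\qquad\Lambda=\Gamma+2\sqrt\rho,$$

and note that $\rho+1\le\Lambda\le\rho(2+n\theta^2)$.

STEP RULE B. *After each update, keep $S$ fixed and move only $X$, until $N_P^2\le1/(4\Lambda)$ holds for the first time (stage 1). From then on move both $X$ and $S$ (stage 2). Each moves along its part of the SGN direction, with any step length that lowers $\Phi_P$, respectively $\Phi_D$, at least as much as the standard step for that part.*

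Exact line searches are allowed. As always, the inner iterations end as soon as $\delta\le\frac12$.

Let $y_i$ be the eigenvalues of $X_*^{-1}X$, and put $\xi_P=\sum_i(y_i+y_i^{-1}-2)$. Define $\xi_D$ likewise from $S_*^{-1}S$. Since $\Phi_P=\sum_i(y_i-1-\log y_i)$, we have $\xi_P\ge\Phi_P$ and

$$\Phi_P\le1\ \Longrightarrow\ \tfrac17X_*\preceq X\preceq4X_*.\tag{8}$$

The dual statements hold as well.

LEMMA 4.2. *Every strictly feasible pair satisfies*

$$N_P^2\ge\frac{\xi_P}{\lambda_{\max}(X_*S/\mu)},\qquad N_D^2\ge\frac{\xi_D}{\lambda_{\max}(XS_*/\mu)}.$$

*Proof.* Assume $X\neq X_*$ and take $H=X_*-X$ in (5). Since $S/\mu-X_*^{-1}\in\mathcal L^\perp$, the trace in the numerator is $\operatorname{Tr}((X^{-1}-X_*^{-1})H)=\xi_P$. The denominator is at most

$$\lambda_{\max}(X_*S/\mu)\operatorname{Tr}(HX^{-1}HX_*^{-1})=\lambda_{\max}(X_*S/\mu)\,\xi_P.$$

The dual case is symmetric. □

The point of stage 1 is that $S$ stays close to the previous center. The previous primal center is then a useful test point in (5) whenever $X$ approaches the boundary.

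LEMMA 4.3. *As long as $S$ has not moved since the last update, one has $N_P^2\ge\xi_P/(4\Lambda)$. Moreover, $N_P^2u_{\min}^2\ge1/1008$ or $u_{\min}^2\ge\rho/(14\Lambda)$.*

*Proof.* Let $(\bar X,\bar S)$ be the center for the previous parameter $\rho\mu$. Before the update we had $\Phi\le1$ by (1), so (8) gives $\frac17\bar S\preceq S\preceq4\bar S$. All quantities in the statement are invariant under $(X,S)\mapsto(RXR^T,R^{-T}SR^{-1})$ with the corresponding change of data. We may therefore assume $\bar S=\mu I$ and $\bar X=\rho I$.

Let $x_i$ be the eigenvalues of $X$, and put $T^2=\sum_i(x_i-\sqrt\rho)^2/x_i$. Then $u_{\min}^2\ge x_{\min}/7$. For $H=\rho I-X\in\mathcal L$ we have

$$\operatorname{Tr}\big((X^{-1}-S/\mu)H\big)=\operatorname{Tr}\big((X^{-1}-I)(\rho I-X)\big)=T^2-\Gamma.\tag{9}$$

This identity holds for every strictly feasible $X$, and its left side vanishes at $X=X_*$. There $T^2=\Gamma$, whence $\lambda_{\max}(X_*)\le\Gamma+2\sqrt\rho=\Lambda$. The first claim now follows from Lemma 4.2.

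Put $z=\rho/x_{\min}$. If $z<2\Lambda$, then $u_{\min}^2\ge\rho/(14\Lambda)$. Suppose that $z\ge2\Lambda$. From $T^2\ge z-2\sqrt\rho$ we get

$$T^2-\Gamma\ge z/2,\qquad T^2\ge2\Gamma.$$

Use $\rho-x_i=\sqrt\rho(\sqrt\rho-x_i)+(\sqrt\rho-1)x_i$ and $\sum_ix_i\le T^2+2n\sqrt\rho$ to obtain

$$\Big(\sum_i\frac{(\rho-x_i)^2}{x_i}\Big)^{1/2}\le\sqrt\rho\,T+(\sqrt\rho-1)T+(2\sqrt\rho\,\Gamma)^{1/2}\le3\sqrt\rho\,T.$$

The denominator in (5) is thus at most $36\rho T^2$. By (9),

$$N_P^2\ge\frac{(z/2)(T^2/2)}{36\rho T^2}=\frac1{144x_{\min}},$$

and so $N_P^2u_{\min}^2\ge1/1008$. □

THEOREM 4.2. *Let $0<\theta<1$ and $\tau=\frac12$. With step rule B, the algorithm stops after*

$$O\Big(\frac{(1+n\theta^2)^2\log\Lambda}{\theta(1-\theta)}\,\ell\Big)$$

*iterations. For fixed $\theta$ this is $O(n^2\log n\cdot\ell)$.*

*Proof.* By (3), $\Phi_0\le32\Lambda$.

In stage 1, the stopping test and Lemma 4.3 give $N_P^2\ge\max\{1,\Phi_P\}/(4\Lambda)$. By (6) and the second claim of that lemma, each iteration lowers $\Phi_P$ by at least

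$$c\min\big\{1,\ \rho\Lambda^{-2}\max\{1,\Phi_P\}\big\}$$

for an absolute constant $c>0$. There are $O(\Lambda)$ iterations in which the minimum equals 1. Of the others, $O(\rho^{-1}\Lambda^2\log\Lambda)$ have $\Phi_P\ge1$, and $O(\rho^{-1}\Lambda^2)$ have $\Phi_P<1$.

When stage 2 begins, Lemma 4.3 gives $\Phi_P\le\xi_P\le1$. Since $\Phi_P$ does not increase, $\frac17X_*\preceq X\preceq4X_*$ holds throughout that stage. Hence

$$N_D^2\ge\frac{\xi_D}4,\qquad u_{\min}^2\ge\frac17\lambda_{\min}(S_*^{-1}S)\ge\frac1{7(\xi_D+2)}.$$

If $\xi_D\ge1$, then $N_D^2u_{\min}^2\ge1/84$. If $\xi_D<1$, then also $\frac17S_*\preceq S\preceq4S_*$, so all $u_i\in[\frac17,4]$ and $\kappa\le15$. In that case (4) and $\|G\|>1$ give $N_P^2+N_D^2>1/15$. In both cases (6) yields a constant decrease, so stage 2 has $O(\Lambda)$ iterations.

As $\Lambda\ge\rho$, there are $O(\rho^{-1}\Lambda^2\log\Lambda)$ inner iterations per update. Use $\Lambda\le\rho(2+n\theta^2)$ and multiply by (2). □

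For $\theta=1/(10\sqrt n)$, both theorems reduce to the order $O(\sqrt n\,\ell)$ of [3].

## 5. An $O(\sqrt n\,\ell)$ bound for large updates.

Fix $\chi\ge3$ and put $\nu=1/(12\chi)$. Consider the closed convex cone

$$\mathcal C=\{p\in\mathbb R^n_+:\ p_i\le\chi p_j\ \text{ for all }i,j\}.$$

Let $p$ be the projection of $u$ onto $\mathcal C$, and put $d=\|p-u\|$ and $t=\|u\|/\sqrt n$. Let $\mathcal W$ be the set of strictly feasible pairs with $d\le\nu t$.

This neighborhood does not depend on $\mu$. It contains every strictly feasible pair with $\lambda_{\max}(XS)\le\chi^2\lambda_{\min}(XS)$, and in particular every pair with $\delta\le\frac12$.

Let $E$ be the symmetric matrix with the same eigenvectors as $U$ and with eigenvalues $p_i-u_i$. The *corrector* is the solution of $(\mathrm{LQ}_E)$. Its normal equations have the same coefficient matrices as those of the SGN direction, so no new factorization is needed. It vanishes when $u\in\mathcal C$.

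LEMMA 5.1. *In $\mathcal W$ one has $u_{\min}\ge3t/(4\chi)$, $\kappa\le\chi$, and $\langle G,E\rangle\ge0$.*

*Proof.* Let $a=\min_ip_i$. Then

$$\chi a\ge\|p\|/\sqrt n\ge(1-\nu)t\ge\tfrac78t,$$

so $d\le a/7$. Hence $u_{\min}\ge\frac67a\ge3t/(4\chi)$ and $u_{\max}\le\frac87\chi a$. This gives $u_{\max}/u_{\min}\le\frac43\chi$ and $\kappa\le\chi$.

The box $[a,\chi a]^n$ lies in $\mathcal C$ and contains $p$. So $p_i$ is the point of $[a,\chi a]$ nearest to $u_i$. Write $q=p-u$. Then $q_i>0$ forces $p_i=a$, and therefore

$$\frac{q_i}{u_i}\ge\frac{q_i}{p_i}\ge\frac{q_ip_i}{a^2}\qquad\text{for all }i.$$

Since $\mathcal C$ is a cone, $q^Tp=0$. It follows that $\sum_iq_i/u_i\ge0$ and $q^Tu=-d^2$. Thus $\langle G,E\rangle=\sum_iq_i/u_i-q^Tu\ge0$. □

The operator $\mathcal M$ may turn the acute angle between $G$ and $E$ into an obtuse one, so the corrector by itself can increase $\Phi$. We therefore use the bisector of $G$ and $E$ in the norm $|B|=\langle B,\mathcal MB\rangle^{1/2}$. Put

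$$B_0=\frac G{|G|}+\frac E{|E|},\qquad B=\frac{B_0}{|B_0|},$$

where the second term of $B_0$ is omitted if $E=0$.

LEMMA 5.2. *In $\mathcal W$, if $G\ne0$, then*

$$\|\mathcal MB\|\le1,\qquad\langle G,\mathcal MB\rangle\ge\frac{\|G\|}{2\chi},\qquad\langle E,\mathcal MB\rangle\ge\frac d{2\chi}.$$

*Proof.* By (4) and Lemma 5.1, $\|H\|/\sqrt\chi\le|H|\le\|H\|$ and $\|\mathcal MH\|\le|H|$ for all symmetric $H$. This gives the first claim, and the others if $E=0$.

Otherwise $\langle G,E\rangle\ge0$ implies $\|B_0\|^2\ge2$, so $|B_0|^2\ge2/\chi$. As $B_0$ is the sum of two unit vectors for $|\cdot|$,

$$\langle G,\mathcal MB\rangle=\tfrac12|G|\,|B_0|\ge\frac{\|G\|}{2\chi}.$$

The same argument applies to $E$, and $\|E\|=d$. □

The *default step* is the solution of $(\mathrm{LQ}_{\eta B})$ with

$$\eta=\min\Big\{\frac{\nu t}\chi,\ \frac{t^2\|G\|}{4\chi^3}\Big\}.$$

By linearity, it is a nonnegative combination of the SGN direction and the corrector.

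STEP RULE C. *Move along any linear combination of the SGN direction and the corrector such that the new pair lies in $\mathcal W$, satisfies $t^+\ge\frac12\min\{t,1\}$, and has barrier value at most that obtained with the default step.*

The condition on $t^+$ only prevents the duality gap from falling far below its target $n\mu$ in one step.

LEMMA 5.3. *From a pair in $\mathcal W$ with $G\ne0$, the default step leads to a pair in $\mathcal W$ with $t^+\ge t/2$. With $s=t\|G\|$, it lowers $\Phi$ by at least*

$$\min\Big\{\frac s{48\chi^3},\ \frac{s^2}{16\chi^4}\Big\}.$$

*Proof.* Here $Z=\eta\mathcal MB$ and $\|Z\|\le\eta\le\nu t/\chi<u_{\min}$. By Lemma 5.2,

$$\|\tfrac12Z-E\|^2\le d^2-\frac{\eta d}{2\chi}+\frac{\eta^2}4.$$

The right side is convex in $d\in[0,\nu t]$, and is largest at $d=\nu t$ because $\nu t\ge\eta/(2\chi)$. Using $\eta\le\nu t/\chi$, we get

$$\|\tfrac12Z-E\|^2\le(\nu t)^2-\frac{\eta\nu t}{4\chi}\le\Big(\nu t-\frac\eta{8\chi}\Big)^2.$$

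The vector $\lambda(U+E)$ is a permutation of $p$, and so lies in $\mathcal C$. The Hoffman–Wielandt inequality [4] gives

$$\|\lambda(U+\tfrac12Z)-\lambda(U+E)\|\le\|\tfrac12Z-E\|.$$

Since $4u_{\min}-2\eta\ge2t/\chi$, the error in Lemma 3.2 is at most $\nu\eta/2$. Hence

$$d^+\le\nu t-\frac\eta{8\chi}+\frac{\nu\eta}2=\nu(t-\eta).$$

Also $n(t^+)^2=\|U\|^2+\langle U,Z\rangle\ge nt(t-\eta)$. Thus $t^+\ge t-\eta\ge t/2$ and $d^+\le\nu t^+$.

Finally, $h\le4\chi\eta/(3t)\le1/27$, so

$$\psi(-h)\le\frac{\chi^2\eta^2}{t^2}\le\frac{\eta\|G\|}{4\chi}.$$

By Lemmas 3.1 and 5.2, the decrease is at least $\eta\|G\|/(4\chi)$. This is the stated quantity. □

THEOREM 5.1. *Let $\chi\ge3$, $\tau=\frac12$, and*

$$\frac1{10\sqrt n}\le\theta\le1-\frac\epsilon{3n\mu^0}.$$

*With step rule C, the algorithm stops after at most*

$$10^5\chi^6\sqrt n\,\log\frac{3n\mu^0}\epsilon$$

*iterations.*

*Proof.* The starting pair lies in $\mathcal W$, and so do all later ones. We claim that at every inner iteration

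$$s\ge\frac12,\qquad s\ge\frac1{48\chi^2}\max\Big\{\sqrt\Phi,\frac\Phi{\sqrt n}\Big\}.\tag{10}$$

Suppose first that $t\ge\frac12$. Since $\|G\|>1$, (1) gives $s\ge\frac12\max\{1,\sqrt\Phi\}$. By Lemma 5.1,

$$\|G\|\le\sqrt n\Big(t+\frac{4\chi}{3t}\Big)\le6\chi\sqrt n\,t,\tag{11}$$

so $s\ge\|G\|^2/(6\chi\sqrt n)\ge\Phi/(6\chi\sqrt n)$. This proves (10) in this case.

Suppose next that $t<\frac12$. Just after the update we had $t\ge0.61$, and rule C forbids a step from $t\ge1$ to $t^+<\frac12$. Some earlier iterate with the same $\mu$ therefore had $t\in[\frac12,1)$. By (1) and (11), its barrier value was at most $36\chi^2n$, and $\Phi$ has not increased since. Moreover, $\sum_iu_i^{-2}\ge n/t^2$ gives $\|G\|^2\ge n(t^{-1}-t)^2$, so $s\ge\frac34\sqrt n$. Again (10) follows.

By Lemma 5.3 and (10), each inner iteration lowers $\Phi$ by at least

$$\frac s{32\chi^4}\ge\gamma\Big(\sqrt\Phi+\frac\Phi{\sqrt n}\Big),\qquad\gamma=\frac1{3072\chi^6}.$$

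The function $F(x)=2\sqrt n\log(1+\sqrt{x/n})$ is nonnegative, increasing, and concave, with $F'(x)=1/(\sqrt x+x/\sqrt n)$. So each inner iteration lowers $F(\Phi)$ by at least $\gamma$. By (3) and the inequality $1+4(\sqrt\rho-1)\le\rho^2$,

$$F(\Phi_0)\le2\sqrt n\log\big((1+n^{-1/2})\rho^2\big)\le2+4\sqrt n\log\rho.$$

The assumption on $\theta$ gives $1/(10\sqrt n)\le\log\rho\le\ell$. By (2), the total number of inner iterations is at most

$$\frac1\gamma\Big(1+\frac\ell{\log\rho}\Big)\big(2+4\sqrt n\log\rho\big)\le\frac{30\sqrt n\,\ell}\gamma.$$

Adding the at most $11\sqrt n\,\ell$ outer iterations gives the theorem. □

REMARK 5.1. The upper limit on $\theta$ excludes only values for which the very first update takes $3n\mu$ below $\epsilon$. We have not optimized the constant, which is much larger than the one obtained in [3] for small updates.

## 6. Conclusions.

The SGN direction admits polynomial large update methods. With the direction unchanged, a single step length in a narrow neighborhood gives $O(n^{3/2}\ell)$ iterations for fixed $\theta$. Separate step lengths with postponed dual steps give $O(n^2\log n\cdot\ell)$ without any neighborhood. With one additional right-hand side and a wide neighborhood, the order $O(\sqrt n\,\ell)$ of [3] holds uniformly for $1/(10\sqrt n)\le\theta\le1-e^{-\ell}$.

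We have not settled the variant that combines a large update, a constant $\tau$, a single step length, and an unrestricted line search. Example 3.1 shows that the level sets of $\Phi$ can contain pairs at which that variant makes almost no progress. We do not know whether its iterates can reach such pairs. We also do not know whether the exponents in Theorems 4.1 and 4.2 are sharp.
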